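# Asymptotic self-acceleration of the prediction-correction primal-dual hybrid gradient method at nondegenerate solutions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The prediction-correction primal-dual hybrid gradient (PC-PDHG) method has two proximal parameters, and its convergence condition involves only their product. We ask what their ratio does. We consider separable piecewise linear programs with a unique solution, a strictly complementary multiplier, and a simple smallest singular value of the active columns. On the slowest invariant plane, the adaptive step length turns out to generate Chebyshev steps by itself. For relaxation factor one and almost all parameters in an explicit range, we find the exact asymptotic rate on an open set of starting points. A suitable ratio raises this rate from order $\kappa^{-2}$ to order $\kappa^{-1}$, where $\kappa$ is the local condition number. With suitable random relaxation factors, the same order holds almost surely from every starting point outside a hyperplane, provided that the limit is strictly complementary. No momentum, restart or step schedule is used. The results are asymptotic and assume exact arithmetic.

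**KEYWORDS:** contraction method, Chebyshev steps, random relaxation, linear programming

**MSC2010:** 90C25 90C05 65K05

## INTRODUCTION

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $\theta(x)=\sum_i\theta_i(x_i)$, where each $\theta_i:\mathbb R\to(-\infty,\infty]$ is proper, closed, convex and piecewise linear with finitely many pieces. We study
$$\min\{\theta(x)\mid Ax=b\}.\tag{1}$$
This covers basis pursuit, where $\theta(x)=\|x\|_1$, and linear programming, where $\theta$ is a linear function plus the indicator of $\mathbb R^n_+$. Given $w^k=(x^k,\lambda^k)$ and $r,s>0$, the primal-dual hybrid gradient (PDHG) step [1] is
$$\begin{aligned}\tilde x^k&=\arg\min_x\Big\{\theta(x)-\langle\lambda^k,Ax-b\rangle+\frac r2\|x-x^k\|^2\Big\},\\ \tilde\lambda^k&=\lambda^k-(A\tilde x^k-b)/s.\end{aligned}\tag{2}$$

Bing, Sui and Sun [2], building on He's contraction methods [3], follow (2) by a correction whose length is computed from the current iterate. Their PC-PDHG method converges if $rs>\|A\|^2/4$. Their compressive sensing experiment, however, uses $r=400$ and $s=2.01/r$, a ratio of about $8\times10^4$. For the extrapolated PDHG method [4], changing $r/s$ amounts to rescaling the variables and leaves the local eigenvalues on (1) unchanged. The correction in Ref. 2 is Euclidean whatever $r$ and $s$ are, so there the ratio cannot be scaled away. We therefore ask: *can the ratio $r/s$ change the order of the convergence rate?*

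By the *rate* we mean the exponent $\omega$ in an error that decays like $e^{-\omega k}$. On bilinear problems with condition number $\kappa$, the extrapolated PDHG method has a rate of order $\kappa^{-2}$. Restarts combined with averaging or anchoring give order $\kappa^{-1}$, with nonasymptotic bounds [5, 6]. Recent work on prediction-correction PDHG methods adapts the parameters to the average spectrum [7].

Step lengths alone can also accelerate if they are designed for that purpose. Examples are Chebyshev steps [8], steps with an arcsine law [9, 10], and schedules with negative steps for saddle point problems [11]. Much less is known when the step is computed from the current iterate and the error must decrease at each iteration. Steepest descent settles into a slow zigzag [12]. Relaxing its step, randomly or by a constant, is known to help in experiments [13, 14], but we know of no proof of a square-root gain for such a rule in arbitrary dimension.

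We prove such a gain for the PC-PDHG method. Put $R=\max\{r/s,s/r\}$, take $rs$ of order $\|A\|^2$, and assume (A$_1$) and (A$_2$) below.

1. With relaxation factor one and almost every $(r,s)$, the rate on an open set of starting points is given by an exact formula. It has order $\sqrt R/\kappa^2$, which reaches $\kappa^{-1}$ (Theorem 1).
2. The order $\sqrt R/\kappa^2$ also holds for other constant factors, for $3\leqslant R\lesssim\kappa^2/\log^4\kappa$ (Theorem 2).
3. With suitable random factors, both results hold almost surely from every starting point outside a hyperplane, provided that the limit is strictly complementary. Theorem 2 covers the uniform relaxation of Ref. 13 when $s\geqslant3r$.
4. No such gain is possible when $r=s$. For $r\geqslant s$, the projected, non-vanishing direction advocated in Ref. 2 can lose it (Proposition 1).

We do not bound the time needed for these rates to appear.

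## PRELIMINARIES

This section states the assumptions and two standard tools. Set
$$p=1/r+1/s,\qquad a=1/\max\{r,s\}.$$
Given a solution $x^*$, let $B$ be the set of indices $i$ for which $\theta_i$ is finite and affine near $x_i^*$, and let $N$ be its complement. A saddle point $w^*=(x^*,\lambda^*)$ is *strict* if $(A^{\mathrm T}\lambda^*)_i\in\operatorname{int}\partial\theta_i(x_i^*)$ for all $i\in N$.

**(A$_1$)** Problem (1) has a unique solution and a strict saddle point. The set $B$ is nonempty, and the smallest singular value $\sigma$ of $A_B$ is simple.

Uniqueness forces $A_B$ to have full column rank. Let $u$ be the unit left singular vector for $\sigma$, and put $\kappa=\|A\|/\sigma$. All multipliers have the same value of $A_B^{\mathrm T}\lambda^*$, and hence of $u^{\mathrm T}\lambda^*$.

**(A$_2$)** The relaxation factors $\gamma_k$ are independent copies of a random variable $\gamma\in(0,2)$, which may be constant. Moreover $p\sigma\leqslant1/2$, and one of the following holds:

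- $\gamma\leqslant1$ and $rs\geqslant\|A\|^2$, in which case we set $\Gamma=1$;
- $s\geqslant3r$ and $rs\geqslant2\|A\|^2$, in which case we set $\Gamma=2$.

Write $\tau=\mathbb E[\gamma(2-\gamma)]$. We call $\gamma$ *diffuse* if it has a density and $\mathbb P(\gamma<\varepsilon)>0$ for all $\varepsilon>0$. A sequence $w^k\to w^\infty$ has *rate in* $[\omega_1,\omega_2]$ if all limit points of $-k^{-1}\log\|w^k-w^\infty\|$ lie in that interval.

Let $\langle F\rangle$ denote the mean of a $\pi$-periodic function $F$. For $0<\alpha_-\leqslant\alpha_+$ with $\alpha_-+\alpha_+=p$, put $D=\alpha_-\alpha_+$ and
$$q(\psi)=\Big(\frac{\cos^2\psi}{\alpha_-}+\frac{\sin^2\psi}{\alpha_+}\Big)^{-1}.$$
Elementary integration gives
$$\langle q\rangle=\sqrt D,\qquad\langle q^2\rangle=p\sqrt D/2.\tag{3}$$
For uniform $\psi$, the variable $1/q$ has the arcsine law on $[1/\alpha_+,1/\alpha_-]$. The classical formula for its logarithmic potential [15] reads, for $\mu\in\mathbb C$,
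$$\exp\langle\log|1-\mu q|\rangle=\frac{H+\sqrt{H^2-(\alpha_+-\alpha_-)^2}}{p+2\sqrt D},\tag{4}$$
where $H=\alpha_+|1-\mu\alpha_-|+\alpha_-|1-\mu\alpha_+|$. It follows that
$$\langle\log|1-yq|\rangle\leqslant-\sqrt D\min\{y,2/p\},\qquad0\leqslant y\leqslant1/\alpha_-.\tag{5}$$
Indeed, for $y\leqslant1/\alpha_+$ we use $\log(1-yq)\leqslant-yq$. For the remaining $y$, the right side of (4) equals $[(p-2\sqrt D)/(p+2\sqrt D)]^{1/2}$. This constancy is the property exploited in Refs. 9 and 10.

Next, consider a Markov chain $\psi_{k+1}=\psi_k+\Delta(\psi_k,\gamma_k)$ on $\mathbb R/\pi\mathbb Z$, with $\Delta$ continuous. Its set $\mathscr I$ of stationary laws is nonempty and weakly compact. Since limits of time-averaged laws are stationary, every bounded continuous $f$ satisfies
$$\limsup_{K\to\infty}\ \sup_{\psi_0}\frac1K\,\mathbb E\sum_{j<K}f(\psi_j,\gamma_j)\leqslant\max_{\nu\in\mathscr I}\int\mathbb Ef(\psi,\gamma)\,d\nu(\psi).\tag{6}$$

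## THE PC-PDHG METHOD AND ITS ASYMPTOTIC RATE

We first state the method of Ref. 2 for problem (1), allowing the relaxation factor to vary. We use the subgradient $A^{\mathrm T}\lambda^k+r(x^k-\tilde x^k)$ supplied by (2), as the convergence proof there does. Assumptions (A$_1$) and (A$_2$) are in force in Lemmas 1–4.

**Algorithm 1 (PC-PDHG method)**

Step 1: Choose $w^0$ and set $k=0$.

Step 2: Compute $\tilde w^k$ by (2), and put
$$d^k=Q(w^k-\tilde w^k),\qquad Q=\begin{pmatrix}rI&A^{\mathrm T}\\0&sI\end{pmatrix}.$$

Step 3: Stop if $d^k=0$.

Step 4: Set
$$\alpha_k=\frac{(w^k-\tilde w^k)^{\mathrm T}d^k}{\|d^k\|^2},\qquad t_k=\gamma_k\alpha_k,\qquad w^{k+1}=w^k-t_kd^k.$$
Increase $k$ by one and return to Step 2.

**Remark 1** For $d^k=(d_x,d_\lambda)$, inverting $Q$ and using $rs\geqslant\|A\|^2$ gives
$$\alpha_k=\frac{\|d_x\|^2/r-d_\lambda^{\mathrm T}Ad_x/(rs)+\|d_\lambda\|^2/s}{\|d^k\|^2}\in[a/2,\,p].\tag{7}$$
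Monotonicity of $\partial\theta$ gives $(\tilde w^k-w^*)^{\mathrm T}d^k\geqslant0$ for every saddle point $w^*$. This yields the contraction inequality of Ref. 2,
$$\|w^{k+1}-w^*\|^2\leqslant\|w^k-w^*\|^2-\gamma_k(2-\gamma_k)\alpha_k^2\|d^k\|^2.\tag{8}$$
Almost surely $\sum\gamma_k(2-\gamma_k)=\infty$. Then some cluster point of $\{w^k\}$ is a saddle point $w^\infty$, and (8) gives $w^k\to w^\infty$.

The first lemma describes the iteration near a strict saddle point. We split a vector as $z=(z_B,z_N,z_\lambda)$ and put $\hat z=(z_B,z_\lambda)$ and $\mathscr E=\{z:z_\lambda\in\operatorname{range}A_B\}$.

**Lemma 1** *There is a matrix $M$ such that, near any strict saddle point $w^*$, the error $z^k=w^k-w^*$ satisfies $d^k=Mz^k$ and*
$$z^{k+1}=(I-\gamma_k\alpha_kM)z^k,\qquad\alpha_k=\frac{(z^k)^{\mathrm T}Mz^k}{\|Mz^k\|^2}.\tag{9}$$
*The matrix $M$ vanishes on $\mathscr E^\perp$ and maps $\mathscr E$ onto itself. On $\mathscr E$ it has simple nonreal eigenvalues $\mu_1,\bar\mu_1$ with*
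$$|1-t\mu_1|^2=1-\sigma^2t(p-t),\qquad t\in\mathbb R.\tag{10}$$
*Every other eigenvalue $\mu$ on $\mathscr E$ has the following properties.*

(i) *If $\mu$ is real, then $1/p<\mu\leqslant1/(\Gamma a)$.*

(ii) $\operatorname{Re}\mu>\operatorname{Re}\mu_1$.

(iii) *If $\operatorname{Re}(1/\mu)\geqslant p/2$, which holds for all nonreal $\mu$, then $|1-t\mu|\leqslant|1-t\mu_1|^c$ for $t\geqslant0$, where $c=|\mu|^2/\sigma^2>1$.*

*Proof:* By strictness, the error $\tilde z=\tilde w-w^*$ of the predictor near $w^*$ is
$$\tilde z_B=z_B+A_B^{\mathrm T}z_\lambda/r,\qquad\tilde z_N=0,\qquad\tilde z_\lambda=z_\lambda-A_B\tilde z_B/s.$$
Therefore
$$d_B=-A_B^{\mathrm T}\tilde z_\lambda,\qquad d_\lambda=A_B\tilde z_B,\qquad d_N=rz_N+A_N^{\mathrm T}d_\lambda/s.$$
This defines $M$, which vanishes on $\mathscr E^\perp$ and has range in $\mathscr E$. Also $\tilde z^{\mathrm T}d=0$, which gives (9).

On $\mathscr E$, the matrix $M$ is block triangular. Its diagonal blocks are $rI$ and the map $\hat M:\hat z\mapsto\hat d$. In singular vectors of $A_B$, the map $\hat M$ is an orthogonal sum of the blocks
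$$\begin{pmatrix}\sigma_i^2/s&\sigma_i^3/(rs)-\sigma_i\\ \sigma_i&\sigma_i^2/r\end{pmatrix},\tag{11}$$
one for each singular value $\sigma_i$. The trace of (11) is $p\sigma_i^2$ and its determinant is $\sigma_i^2$. Its eigenvalues thus solve
$$\mu^{-1}(p-\mu^{-1})=\sigma_i^{-2}.$$
If $p\sigma_i<2$, they are nonreal, with $|\mu|=\sigma_i$, $\operatorname{Re}\mu=p\sigma_i^2/2$ and $\operatorname{Re}(1/\mu)=p/2$. The case $\sigma_i=\sigma$ gives $\mu_1$ and (10).

Real roots have positive reciprocals with sum $p$, so they exceed $1/p$. Since $\Gamma a\leqslant p/2$, the inequality $\mu^{-1}<\Gamma a$ would give
$$\sigma_i^{-2}<\Gamma a(p-\Gamma a)\leqslant\Gamma/(rs),$$
contrary to (A$_2$). The eigenvalue $r$ also satisfies (i). Assertion (ii) now follows from $1/p>p\sigma^2/2$ and the simplicity of $\sigma$.

Finally, $|\mu|>\sigma$ in all cases. Under the hypothesis of (iii), Bernoulli's inequality gives
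$$|1-t\mu|^2\leqslant1-|\mu|^2t(p-t)\leqslant\big(1-\sigma^2t(p-t)\big)^c.\qquad\square$$

Recursion (9) is a relaxed minimal residual iteration for the nonsymmetric matrix $M$. Since $\sigma^2t(p-t)\leqslant1/16$, equation (10) implies
$$\log|1-t\mu_1|\geqslant-\tfrac8{15}\sigma^2\min\{pt,\,p^2/4\},\qquad t\geqslant0.\tag{12}$$

Let $\mathscr P$ be the real invariant plane of $\mu_1,\bar\mu_1$. The next lemma shows where the Chebyshev steps come from.

**Lemma 2** *There are $\alpha_\pm$ with $\alpha_-+\alpha_+=p$ and $a/2\leqslant\alpha_-\leqslant a$, and an angular coordinate $\psi$ on $\mathscr P$, such that (9) on $\mathscr P$ becomes*
$$\alpha_k=q(\psi_k),\qquad\psi_{k+1}=\psi_k+\Delta(\psi_k,\gamma_k),\tag{13}$$
*with $\Delta$ continuous for $0\leqslant\gamma\leqslant2$. Put $\phi=\arcsin(\sigma\sqrt D)$ and $\eta(\psi)=\sigma\sqrt{\alpha_+q(\psi)}$. Then $\Delta(\psi,1)=\phi$, and, with an absolute constant $C$,*
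$$0\leqslant\Delta\leqslant C\gamma\phi,\qquad|\Delta-\gamma\phi|\leqslant C\eta\Delta.\tag{14}$$

*Proof:* The inverse $Z$ of $M|_{\mathscr P}$ has trace $p$ and determinant $\sigma^{-2}>p^2/4$. In a suitable orthonormal basis of $\mathscr P$,
$$Z=\begin{pmatrix}\alpha_-&h\\-h&\alpha_+\end{pmatrix},\qquad M|_{\mathscr P}=\sigma^2\begin{pmatrix}\alpha_+&-h\\h&\alpha_-\end{pmatrix},$$
where $\alpha_-\leqslant\alpha_+$ and $h>0$. The step length $\alpha=d^{\mathrm T}Zd/\|d\|^2$ ranges over $[\alpha_-,\alpha_+]$, so $\alpha_-\geqslant a/2$ by (7). The determinant gives $\sigma h=\cos\phi$.

On $\mathscr P$, the component $d_\lambda$ is a multiple of $u$. Some nonzero $d\in\mathscr P$ therefore has $d_\lambda=0$, and (7) gives $\alpha=1/r$ for it. Hence $1/r$ and $p-1/r=1/s$ both lie in $[\alpha_-,\alpha_+]$. This proves $\alpha_-\leqslant a$.

Let $d$ have coordinates $(y_1,y_2)$, and let $\psi$ be the argument of
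$$\zeta=\sqrt{\alpha_-}\,y_1-\mathrm i\sqrt{\alpha_+}\,y_2.$$
Then $\alpha=|\zeta|^2/\|d\|^2=q(\psi)$. For $\gamma=1$, the new error is the component of $Zd$ orthogonal to $d$, namely
$$\frac g\sigma(y_2,-y_1),\qquad g=\cos\phi-\sigma(\alpha_+-\alpha_-)\frac{y_1y_2}{\|d\|^2}.$$
Applying $M$ shows that $\zeta$ is multiplied by $g\sigma(h+\mathrm i\sqrt D)=ge^{\mathrm i\phi}$. For general $\gamma$ it is therefore multiplied by $1-\gamma+\gamma ge^{\mathrm i\phi}$.

Both $\sin\phi$ and $|g-\cos\phi|$ are at most $\min\{\eta,1/4\}$, because $|y_2|/\|d\|\leqslant\sqrt{q/\alpha_+}$ and $p\sigma\leqslant1/2$. Thus $|1-g|$ and $|1-g\cos\phi|$ are at most $\min\{2\eta,5/16\}$. Consequently
$$\Delta=\arctan\frac{\gamma g\sin\phi}{1-\gamma(1-g\cos\phi)},$$
and the denominator lies in $[3/8,13/8]$. For $\gamma>0$, the quotient $\Delta/(\gamma\phi)$ lies between positive absolute constants and equals $1+O(\eta)$. This proves (14). □

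**Remark 2** For $\gamma_k\equiv1$, Lemma 2 gives
$$\frac1{\alpha_k}=\frac{\alpha_-^{-1}+\alpha_+^{-1}}2+\frac{\alpha_-^{-1}-\alpha_+^{-1}}2\cos(2\psi_0+2k\phi).$$
These are Chebyshev-type nodes for an interval containing $r$ and $s$. The bounds on $\alpha_-$ also give
$$\frac1{2rs}\leqslant D\leqslant\frac1{rs},\qquad\frac{\sqrt R}{\sqrt2\,rs}\leqslant p\sqrt D\leqslant\frac{2\sqrt R}{rs},\qquad R\leqslant\frac{\alpha_+}{\alpha_-}\leqslant4R.\tag{15}$$

The long steps amplify components outside $\mathscr P$, so we must show that $\mathscr P$ still attracts. We use transverse Lyapunov exponents, a standard device for invariant subspaces [16]. For a stationary law $\nu$ of the chain (13), put
$$U_\nu(\mu)=\int\mathbb E\log|1-\gamma q(\psi)\mu|\,d\nu(\psi).$$
We shall verify the following condition, for suitable $0<\omega_1\leqslant\omega_2$, all $\nu\in\mathscr I$ and all real eigenvalues $\mu$ of $M|_{\mathscr E}$:
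$$U_\nu(\mu)<-\omega_2\leqslant U_\nu(\mu_1)\leqslant-\omega_1.\tag{16}$$
Let $z_{\mathscr P}$ be the spectral projection of $z\in\mathscr E$ onto $\mathscr P$, and set $\chi(z)=\|z-z_{\mathscr P}\|/\|z_{\mathscr P}\|$.

**Lemma 3** *Assume (16), and let $z^k\in\mathscr E$ follow (9) with $z^0_{\mathscr P}\neq0$.*

(i) *There is $\chi_*>0$ such that $\chi(z^0)\leqslant\chi_*$ implies $\mathbb P(\chi(z^k)\to0)\geqslant1/2$.*

(ii) *Almost surely on the event $\chi(z^k)\to0$, the sequence $z^k$ tends to zero with rate in $[\omega_1,\omega_2]$.*

(iii) *If $\gamma$ is diffuse and $3p^2\sigma^2\,\mathbb E\gamma\leqslant\tau$, then $\chi(z^k)\to0$ almost surely.*

*Proof:* Put $\Pi_k=\prod_{j<k}|1-t_j\mu_1|>0$. Then $\|z^k_{\mathscr P}\|/\Pi_k$ stays between positive constants.

(i) By (16) and Lemma 1(iii), $U_\nu(\mu)<U_\nu(\mu_1)$ for every eigenvalue $\mu\neq\mu_1,\bar\mu_1$. By monotone convergence and compactness of $\mathscr I$, there is $\delta>0$ such that each function
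$$f_\mu(\psi,\gamma)=\log\frac{|1-\gamma q(\psi)\mu|+\delta}{|1-\gamma q(\psi)\mu_1|}$$
has negative mean under every $\nu\in\mathscr I$. By (6), we can fix $K$ so that the expected sum of each $f_\mu$ over $K$ steps of (13) is at most $-2$, from every initial angle.

On the generalized eigenspace of $\mu$, choose a norm with $\|I-tM\|\leqslant|1-t\mu|+\delta$ for $0\leqslant t\leqslant2p$. Let $\chi_\mu$ be the norm of this component of $z$, divided by the modulus of the $\mu_1$-component. Then $\max_\mu\chi_\mu$ is comparable to $\chi$, and $\chi$ grows by at most a constant factor per step.

Divide time into blocks of length $K$. In each block, start the chain (13) at the current angle of $z_{\mathscr P}$ and drive it by the actual factors $\gamma_j$. Let $Y_\mu$ be one plus the sum of $f_\mu$ along this chain. As the initial value of $\chi$ in a block tends to zero, the actual steps approach the steps of the chain uniformly. So there is $\chi'>0$ such that, in any block starting with $\chi\leqslant\chi'$, each $\chi_\mu$ is multiplied by at most $e^{Y_\mu}$.

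The variables $Y_\mu$ are bounded and have conditional means at most $-1$. By Azuma's inequality and a union bound, there is a constant $L$ with the following property. With probability at least $1/2$, the sum of $Y_\mu$ over the first $j$ blocks is at most $L-j/2$ for all $j$ and $\mu$. If $\chi_*$ is small enough, induction on this event shows that every block starts with $\chi\leqslant\chi'$ and that $\chi\to0$.

(ii) Fix $\varepsilon>0$ and apply (6) to $\pm\log|1-\gamma q\mu_1|$. For large $K$, the block sums of $\log|1-\gamma q\mu_1|$ along the comparison chains have conditional means in $[-K(\omega_2+\varepsilon),-K(\omega_1-\varepsilon)]$. By the strong law for bounded martingale differences, the limit points of their averages lie in the same interval. If $\chi\to0$, these sums differ from the actual block sums by $o(1)$, and $\log\|z^k\|=\log\Pi_k+O(1)$. Let $\varepsilon\to0$.

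(iii) We first show that $\liminf\chi(z^k)<\infty$ almost surely. From (9),
$$\|z^{k+1}\|^2=\|z^k\|^2-(2-\gamma_k)t_k(z^k)^{\mathrm T}Mz^k.\tag{17}$$
The form $z^{\mathrm T}Mz$ is positive definite on $\mathscr E$ by (7) and (9). So $z^k$, and with it $\Pi_k$, almost surely decays geometrically.

Each component of $\hat z^k$ covered by Lemma 1(iii) is $O(k\Pi_k^c)=o(\|z^k\|)$, where the factor $k$ allows for a Jordan block in (11). Suppose that $\chi(z^k)\to\infty$. Then $z^k/\|z^k\|$ approaches the subspace in which $\hat z$ is a combination of eigenvectors of $\hat M$ with real eigenvalues above $2/p$. Each block (11) has at most one such eigenvalue. These eigenvectors are therefore orthogonal, and $\hat z^{\mathrm T}\hat M\hat z\geqslant2\|\hat z\|^2/p$ on that subspace.

Put $e=z-\tilde z$, so that $e_N=z_N$ and $z^{\mathrm T}Mz=e^{\mathrm T}Qe$. Since $rs\geqslant\|A\|^2$,
$$z^{\mathrm T}Mz\geqslant\tfrac12\big(r\|e_x\|^2+s\|e_\lambda\|^2\big),\qquad\hat z^{\mathrm T}\hat M\hat z\leqslant\tfrac32\big(r\|e_B\|^2+s\|e_\lambda\|^2\big).$$
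On the subspace we obtain
$$z^{\mathrm T}Mz\geqslant\tfrac r2\|z_N\|^2+\tfrac13\hat z^{\mathrm T}\hat M\hat z\geqslant\|z\|^2/(2p).$$
Now $\gamma_j$ is independent of the past, and $\alpha_j\in[a/2,p]$. Hence (12), (17) and the strong law give
$$\log\frac{\Pi_k}{\|z^k\|}\geqslant\Big(\frac\tau{4p}-\frac8{15}p\sigma^2\,\mathbb E\gamma+o(1)\Big)\sum_{j<k}\alpha_j\to\infty.$$
This contradicts $\Pi_k=O(\|z^k\|)$ and proves the claim.

By Lemma 1(ii), in suitable norms every sufficiently small step $t$ multiplies $\chi$ by at most $1-c't$, where $c'>0$. A diffuse $\gamma$ gives positive probability to a compact interval of sufficiently small positive factors. Thus, for every $L$, the set $\{\chi\leqslant\chi_*\}$ is reached from $\{\chi\leqslant L\}$ with probability bounded below.

By (i) and the claim, the conditional probability of $\{\chi\to0\}$ given the first $k$ steps almost surely has a positive upper limit. Lévy's zero-one law completes the proof. □

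We now return from the linear recursion to the algorithm.

**Lemma 4** *Assume (16).*

(i) *If $\gamma$ is constant, Algorithm 1 has rate in $[\omega_1,\omega_2]$ for all $w^0$ in a nonempty open set.*

(ii) *Suppose that $\gamma$ is diffuse, $3p^2\sigma^2\,\mathbb E\gamma\leqslant\tau$ and $u^{\mathrm T}(\lambda^0-\lambda^*)\neq0$. Then the rate is in $[\omega_1,\omega_2]$ almost surely on the event that $w^\infty$ is strict.*

*Proof:* (i) Take an open ball about a strict saddle point $w^*$ in which Lemma 1 applies. It is invariant by (8). The $\mathscr E^\perp$-component of $w^k-w^*$ is constant and does not affect the steps. Apply Lemma 3 to those $w^0$ in the ball whose $\mathscr E$-component has $\chi<\chi_*$. Since the run is deterministic, an event of probability at least $1/2$ is certain.

(ii) The direction $d^k$ is a piecewise affine function of $w^k$ with finitely many pieces. For each fixed sequence of pieces, $u^{\mathrm T}(\lambda^k-\lambda^*)$ is a polynomial in $(t_0,\dots,t_{k-1})$ that is nonzero at the origin. Each $t_j$ has a density conditionally on the past. By induction, almost surely the algorithm never stops and $u^{\mathrm T}(\lambda^k-\lambda^*)\neq0$ for all $k$.

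It follows that the orthogonal projection of $w^k-w^*$ onto $\mathscr E$ has a nonzero $\mathscr P$-component. This projection is the same for all saddle points $w^*$. For each $K$, apply Lemma 3 to the recursion (9) started from this projection at time $K$. If $w^\infty$ is strict, then $w^k-w^\infty$ eventually coincides with one of these countably many recursions. □

The first theorem gives the exact rate without relaxation, and its global counterpart.

**Theorem 1** *Assume (A$_1$) and (A$_2$), and let $\phi/\pi$ be irrational. Put*
$$\beta=\arcsin\frac{p\sigma}2,\qquad\omega=\log\frac{\sin\beta+\sin\phi}{\sin(\beta+\phi)}.$$
*Then*
$$\frac16\,\frac{\sqrt R\,\sigma^2}{rs}\leqslant\omega\leqslant\frac23\,\frac{\sqrt R\,\sigma^2}{rs},\tag{18}$$
*and the following statements hold.*

(i) *If $\gamma_k\equiv1$, Algorithm 1 has rate exactly $\omega$ for all $w^0$ in a nonempty open set.*

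(ii) *For each $\varepsilon>0$ there is $\delta>0$, depending also on the problem and on $r,s$, with the following property. If $\gamma$ is diffuse, $\mathbb E|\gamma-1|\leqslant\delta$ and $u^{\mathrm T}(\lambda^0-\lambda^*)\neq0$, then the rate is in $[\omega-\varepsilon,\omega+\varepsilon]$ almost surely on the event that $w^\infty$ is strict.*

*Proof:* For $\gamma=1$, the chain (13) is an irrational rotation, so its only stationary law $\nu$ is uniform. By (10), $|1-\alpha_\pm\mu_1|=\cos\phi$. Thus $H=p\cos\phi$ in (4), and
$$e^{U_\nu(\mu_1)}=\frac{p\cos\phi+\sqrt{D(4-p^2\sigma^2)}}{p+2\sqrt D}=\frac{\sin(\beta+\phi)}{\sin\beta+\sin\phi}=e^{-\omega}.$$
Equivalently, $\omega=2\operatorname{artanh}\big(\tan\frac\beta2\tan\frac\phi2\big)$. Since $\sin\beta$ and $\sin\phi$ are at most $1/4$, this gives
$$\tfrac14p\sigma^2\sqrt D\leqslant\omega\leqslant\tfrac13p\sigma^2\sqrt D.\tag{19}$$
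Now (18) follows from (15). For a real eigenvalue $\mu$, Lemma 1(i), (5) and (19) give
$$U_\nu(\mu)\leqslant-\sqrt D/p\leqslant-12\omega.$$
So (16) holds with $\omega_1=\omega_2=\omega$, and Lemma 4(i) proves (i).

For (ii) we may assume $\varepsilon<\omega$. Take any sequence of relaxation laws with $\mathbb E|\gamma-1|\to0$, and any corresponding stationary laws. Every weak limit of the latter is invariant under the rotation and is therefore uniform. The integrand of $U_\nu(\mu_1)$ is continuous. For real $\mu$, the integrand is upper semicontinuous and bounded above. Hence $U_\nu(\mu_1)\to-\omega$ and $\limsup U_\nu(\mu)\leqslant-12\omega$.

For small $\delta$, condition (16) thus holds with $\omega_1=\omega-\varepsilon$ and $\omega_2=\omega+\varepsilon$. Also $3p^2\sigma^2\,\mathbb E\gamma\leqslant\frac34\mathbb E\gamma\leqslant\tau$. Lemma 4(ii) applies. □

**Remark 3** The number $D$ is analytic in $(r,s)$ because $\mu_1$ is simple, and it is nonconstant by (15). So $\phi/\pi$ is irrational for almost all $(r,s)$. If $\kappa\geqslant4$ and $\gamma\leqslant1$, we may choose $\|A\|^2\leqslant rs\leqslant2\|A\|^2$ and $1/4\leqslant p\sigma\leqslant1/2$, with either parameter the larger one. Then (19) gives
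$$\omega\geqslant\frac1{32\kappa}.$$
The density $j\gamma^{j-1}$ on $(0,1)$ satisfies part (ii) for large $j$. If the multiplier is unique, $w^\infty$ is automatically strict.

The second theorem treats a fixed relaxation law, which need not be concentrated near one.

**Theorem 2** *For every law of $\gamma$ on $(0,2)$ there is $c_0>0$, depending only on that law, with the following property. Assume (A$_1$), (A$_2$), $R\geqslant3$ and $p\sigma(1+\log R)^2\leqslant c_0$, and put*
$$J=\Big[\frac\tau{12}\frac{\sqrt R\,\sigma^2}{rs},\ \tau\frac{\sqrt R\,\sigma^2}{rs}\Big].$$

(i) *If $\gamma$ is constant, Algorithm 1 has rate in $J$ for all $w^0$ in a nonempty open set.*

(ii) *If $\gamma$ is diffuse and $u^{\mathrm T}(\lambda^0-\lambda^*)\neq0$, the rate is in $J$ almost surely on the event that $w^\infty$ is strict.*

*Proof:* Put $\ell=1+\log R$, and let $C$ denote absolute constants. We first show that every $\nu\in\mathscr I$ is nearly uniform. Precisely, for continuous $F$ with finite variation $V(F)$ over a period,
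$$\Big|\int F\,d\nu-\langle F\rangle\Big|\leqslant C\phi\big(V(F)+\ell\|F\|_\infty\big).\tag{20}$$

Let $\psi$ have law $\nu$ and be independent of $\gamma$. Stationarity, applied to a primitive of $G-\langle G\rangle$, gives
$$\mathbb E\int_\psi^{\psi+\Delta}G(y)\,dy=\langle G\rangle\,\mathbb E\Delta$$
for every continuous periodic $G$. For $y\in[\psi,\psi+\Delta]$, the difference $|F(y)-F(\psi)|$ is at most the variation of $F$ on $[y-C\phi,y]$. Apply the identity once to $F$ and once to this local variation, whose mean is $C\phi V(F)/\pi$. We obtain
$$\big|\mathbb E\big[\Delta\,(F(\psi)-\langle F\rangle)\big]\big|\leqslant C\phi V(F)\,\mathbb E\Delta.\tag{21}$$

We have $V(\eta)\leqslant2\sigma\alpha_+\leqslant1$. Also $\sqrt q\leqslant\min\{\sqrt{\alpha_+},\sqrt{\alpha_-}/|\cos\psi|\}$, so (15) gives $\langle\eta\rangle\leqslant C\phi\ell$. By (21),
$$\mathbb E[\Delta\eta]\leqslant C\phi\ell\,\mathbb E\Delta.$$
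By (14), replacing $\Delta$ by $\gamma\phi$ on the left of (21) therefore costs at most $C\phi\ell\|F\|_\infty\mathbb E\Delta$. Divide by $\phi\,\mathbb E\gamma$ and use $\mathbb E\Delta\leqslant C\phi\,\mathbb E\gamma$ to obtain (20). We note that $\phi\leqslant2\sigma\sqrt D$.

Next we estimate $U_\nu(\mu_1)$. Fix a value of $\gamma$ and take $F=\log|1-\gamma q\mu_1|$. By (10), $V(F)+\|F\|_\infty\leqslant Cp^2\sigma^2$ and
$$F=-\tfrac12\sigma^2\gamma q(p-\gamma q)+O(p^3\sigma^4q).$$
Use (3) and (20), and average over $\gamma$. This gives
$$U_\nu(\mu_1)=-p\sigma^2\sqrt D\,\big(\tau/4+O(p\sigma\ell)\big).\tag{22}$$

Now let $\mu$ be a real eigenvalue. Fix a value of $\gamma$ and put $y=\gamma\mu$, so that $\gamma/p\leqslant y\leqslant1/\alpha_-$. For $0<\delta_0<1$, take
$$F=\log\max\{|1-yq|,\ \delta_0/R\}.$$
This function has at most four monotone pieces per period, and $yq\leqslant4R$. Hence $V(F)+\|F\|_\infty\leqslant C_1\ell$, where $C_1$ depends only on $\delta_0$.

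The inequality $|1-yq|<\varepsilon$ implies $|1/q-y|<\varepsilon/\alpha_-$. Since $\alpha_+\geqslant3\alpha_-$, the arcsine law gives this event probability at most $C\sqrt\varepsilon$. Integrating against $d\varepsilon/\varepsilon$ yields
$$\langle F\rangle\leqslant\langle\log|1-yq|\rangle+C\sqrt{\delta_0/R}.$$
Together with (5), (20) and $R^{-1/2}\leqslant C\sqrt D/p$, this gives
$$U_\nu(\mu)\leqslant-\frac{\sqrt D}p\big(\mathbb E\gamma-C\sqrt{\delta_0}-CC_1p\sigma\ell^2\big).$$
Choose first $\delta_0$ and then $c_0$ so small that the bracket is at least $\frac12\mathbb E\gamma$.

Put $\omega_1=\tau p\sigma^2\sqrt D/8$ and $\omega_2=4\omega_1$. Since $\tau\leqslant2\mathbb E\gamma$, we have $\omega_2\leqslant\sqrt D\,\mathbb E\gamma/(4p)$. After decreasing $c_0$, estimate (22) gives (16), and also $3p^2\sigma^2\,\mathbb E\gamma\leqslant\tau$. By (15), $[\omega_1,\omega_2]\subseteq J$. Lemma 4 completes the proof. □

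**Remark 4** Let $\kappa$ be large. Take $rs=\Gamma\|A\|^2$ and let $\sqrt R$ be a small constant multiple of $\kappa/\log^2\kappa$. Theorem 2 then gives a rate of order $1/(\kappa\log^2\kappa)$. It covers uniform relaxation on $(0,1)$ with either parameter the larger one. For $s\geqslant3r$ it also covers uniform relaxation on $(0,2)$ and the constant $\gamma=1.5$.

Finally we identify two situations in which the gain is absent. The second concerns the linear program $\min\{c^{\mathrm T}x\mid Ax=b,\ x\geqslant0\}$. When $x\geqslant0$ is kept outside $\theta$, Ref. 2 uses the same predictor and the same $t_k$, but corrects by
$$x^{k+1}=\big[x^k-t_k(c-A^{\mathrm T}\tilde\lambda^k)\big]_+,\qquad\lambda^{k+1}=\lambda^k-t_k(A\tilde x^k-b).\tag{23}$$
This direction need not vanish at the solution. The proof of Theorem 1 in Ref. 2 establishes (8) for it.

**Proposition 1** *Assume (A$_1$), $rs\geqslant\|A\|^2$ and $p\sigma\leqslant1/2$. Let $\gamma_k\in(0,2)$ be any sequence with $\sum\gamma_k(2-\gamma_k)=\infty$. Consider a run with a strict limit whose error does not eventually vanish in the block (11) belonging to $\sigma$.*

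(i) *For Algorithm 1 with $r=s$, the rate is at most $\frac8{15}\kappa^{-2}$.*

(ii) *For (23) with $r\geqslant s$, suppose that $\|A_N^{\mathrm T}y\|\geqslant\rho\|y\|$ for all $y$, where $\rho>0$. Then the rate is at most $4\sigma^2/\rho^2$.*

*Proof:* Part (i) follows from Lemma 1 and (12), since $p^2/4=1/(rs)$.

In (ii), the vector $c_N-A_N^{\mathrm T}\tilde\lambda^k$ has a positive limit and $\sum t_k=\infty$. So eventually $x_N^k=\tilde x_N^k=0$ and $\hat z^{k+1}=(I-t_k\hat M)\hat z^k$. The vector $d=Q(w^k-\tilde w^k)$ still has the component $d_N=A_N^{\mathrm T}d_\lambda/s$. Therefore
$$\alpha_k\leqslant\frac32\,\frac{\|d_B\|^2/r+\|d_\lambda\|^2/s}{\|d_B\|^2+\rho^2\|d_\lambda\|^2/s^2}\leqslant\frac{3s}{2\rho^2},$$
where we used $rs\geqslant\rho^2$. Since $p\leqslant2/s$, we have $pt_k\leqslant6/\rho^2$. Apply (12). □

## EXAMPLES

The values below come from the formulas above, not from simulations.

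**Example 1** Let $\theta$ be linear, and let $A$ be square with singular values $10^{-3}=\sigma<\sigma_2\leqslant\dots\leqslant\sigma_n=1$. Take $rs=1$ and $\gamma=1$. Here $N$ is empty, and inverting (11) gives $\cos\phi=1-\sigma^2/2$. This is rational and lies in $(1/2,1)$, so $\phi/\pi$ is irrational.

For $r=s=1$, the rate is at most $5.4\times10^{-7}$ outside a proper affine subspace of starting points. For $r=400$ and $s=1/400$, Theorem 1(i) gives $\omega\approx1.01\times10^{-4}$ on an open set.

The adaptive step is essential to this gain. In the second case $400$ is an eigenvalue of $M$, so a constant step must satisfy $t<1/200$ for convergence from generic points. By (12), its rate is then below $1.1\times10^{-6}$.

**Example 2** Let $\Sigma$ be diagonal with entries $0<\sigma<\sigma_2\leqslant\dots\leqslant\sigma_m\leqslant1$, where $\sigma\leqslant1/4$. Consider
$$\min\{\mathbf 1^{\mathrm T}x_N\mid\Sigma x_B+x_N=\Sigma\mathbf 1,\ x\geqslant0\}.$$
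Its unique saddle point has $x_B=\mathbf 1$, $x_N=0$ and $\lambda=0$, and it is strict. Here $\rho=1$ and $1\leqslant\|A\|\leqslant\sqrt2$.

Choose $r\geqslant s$ as in Remark 3. With the relaxation of Theorem 1(ii), Algorithm 1 almost surely has rate at least $\sigma/50$ whenever $\lambda_1^0\neq0$. By Proposition 1, the correction (23) has rate at most $4\sigma^2$, unless its slowest component vanishes exactly. For these parameters the vanishing direction is thus faster than the non-vanishing one by a factor of order $\kappa$, contrary to the heuristic that motivates Ref. 2.

## CONCLUSIONS

Under (A$_1$) and (A$_2$), the ratio of the proximal parameters can change the order of the asymptotic rate of the PC-PDHG method. The slowest component of the error rotates, and the step length converts this rotation into Chebyshev steps that also damp the remaining components. The resulting rate can reach order $\kappa^{-1}$, while every iteration still satisfies the contraction inequality (8).

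For constant relaxation we have proved this only on an open set, which may be very thin. For random relaxation our argument gives no useful bound on the waiting time, and rounding errors are not covered. It remains open whether $\gamma=1$ accelerates from almost every starting point, and whether (23) accelerates when $s\gg r$.
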